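\documentclass[12pt,oneside]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title[Stability of implicational bases]{Stability of Implicational Bases under One-set Updates of a Closure System}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The $D$-basis of a closure system can be exponentially shorter than its canonical direct basis. We ask how much of this advantage survives when a closed set is added. Consider a reduced closure system on $n$ elements whose binary part has height $h\geq 2$. We show that if the $D$-basis has at most $N$ implications after any single addition, then the canonical direct basis has at most $nN^{\lceil\log_2 h\rceil}$ implications. The exponent is optimal when $h$ is a power of two. When the ratio of the two sizes is exponential in $n$, the addition of almost any set produces an exponential $D$-basis. We also consider sequences of additions and removals. If a basis stays polynomial under any $j$ updates, must it stay polynomial under any fixed number of updates? For reduced systems, the least $j$ with this property is $1$ for the canonical basis, $2$ for the canonical direct basis and $3$ for the $D$-basis.
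\end{abstract}

\maketitle

\section{Introduction}

A knowledge base written in definite Horn logic is a set of implications on a finite set $X$, and its models form a closure system $\F$ on $X$. The same system has many implicational bases, of very different sizes. If the knowledge base is going to change, it is not enough that the chosen basis be short now. It should also remain short after the models are updated.

The simplest changes are the \emph{one-set updates} studied by Adaricheva and Ninesling \cite{AN18}. Either a set $A$ is added to $\F$, together with its intersections with the closed sets, or a meet-irreducible closed set is removed. For the canonical direct basis \cite{BM10}, an addition is carried out by the body-building formula, which multiplies the number of implications by at most $n=|X|$, see \cite{MR92,W95,ASST,AN18}. The $D$-basis of \cite{ANR13} is a subset of the canonical direct basis, characterized in \cite{AN18} as the shortest binary-direct basis. Its update in \cite{AN18} has an extra stage, the $A$-Lift, which restores some implications that the binary part had made unnecessary.

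This suggests the question of the current work. \emph{Can the $D$-basis be much shorter than the canonical direct basis and remain so, whichever set is added?} More generally, if a basis stays short under every single update, does it stay short under several?

The earlier results on the growth of bases that we know are mostly constructions of particular systems. Projecting a set of functional dependencies can make every basis exponential \cite{FJT83}, and so can adding one model to a Horn formula \cite{ASST}. An exponential gap between the $D$-basis and the canonical direct basis appears in \cite[Example 5]{ANV24}, and the same paper shows how to list the $D$-basis with polynomial delay from any basis. The intermediate families that arise when a whole hypergraph is dualized edge by edge are studied in \cite{BEM10,E26}. Here we prove inequalities that hold for \emph{every} reduced closure system and compare its bases with the bases of its updates.

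Sections \ref{Prep} and \ref{Refine} contain the definitions and a lemma on refining a premise in two stages.

In section \ref{Worst} we use this lemma to encode a premise of the canonical direct basis by premises from the $D$-bases of logarithmically many single updates. It follows that a $D$-basis which stays polynomial under every addition forces the canonical direct basis to have size $n^{O(\log n)}$. This order of growth is attained.

In section \ref{Random} we show that an exponential gap between the two bases makes the $D$-basis exponential after the addition of almost any set. It is also enough to add the complement of the down-set generated by a suitable premise of the $D$-basis.

Section \ref{Seq} treats arbitrary sequences of additions and removals. We bound the resulting canonical basis, canonical direct basis and $D$-basis in terms of their largest sizes after one, two and three updates, respectively. The last section shows that none of these three numbers can be reduced.

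\section{Closure systems, bases and updates}\label{Prep}

Throughout, $X$ is a set of $n\geq 2$ elements and $\F$ is a closure system on $X$ with closure operator $\varphi$. We often write $x$ for $\{x\}$. The \emph{size} of a basis is its number of implications.

The \emph{addition} of $A\subseteq X$ produces the system $\F(A)=\F\cup\{F\cap A: F\in\F\}$. We allow $A\in\F$, in which case nothing changes. The \emph{removal} of a meet-irreducible closed set $R\neq X$ produces $\F\setminus\{R\}$. An \emph{update} is an addition or a removal. Adding all members of a sequence $\bA=(A_1,\dots,A_t)$ gives a system $\F(\bA)$ with closure operator
\begin{equation}\label{phiA}
\varphi_\bA(Y)=\varphi(Y)\cap\bigcap\{A_i: Y\subseteq A_i\}.
\end{equation}

Write $x\leq y$ if $x\in\varphi(y)$. Let $Y_\downarrow$ be the down-set generated by $Y$, and write $Z\ll Y$ if $Z\subseteq Y_\downarrow$. We call $\F$ \emph{reduced} if $\leq$ is a partial order and $\varphi(\emptyset)=\emptyset$. Its \emph{height} is then the largest number of elements in a chain of $\langle X,\leq\rangle$. A closure system containing a reduced one is reduced. By \eqref{phiA}, the order of $\F(\bA)$ is given by
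\begin{equation}\label{orderA}
x\leq_\bA y \quad\text{iff}\quad x\leq y \text{ and } x\in A_i \text{ whenever } y\in A_i.
\end{equation}

We will compare three bases.

The \emph{canonical basis} $\Sigma_{can}(\F)$ has the least number of implications among all bases, when arbitrary sets are allowed as consequents \cite{GD86}. We need no other property of it.

The \emph{canonical direct basis} $\Sigma_{cd}(\F)$ consists of all $C\to d$ such that $C$ is inclusion-minimal with $d\in\varphi(C)\setminus C$.

Call $Y$ a \emph{$D$-cover} of $d$ if it is inclusion-minimal among the down-sets with $d\in\varphi(Y)\setminus Y$. The \emph{$D$-basis} $\Sigma_D(\F)$ has a \emph{binary part}, consisting of all $y\to x$ with $x\leq y$ and $x\neq y$, and a \emph{non-binary part} $\Sigma_D^{nb}(\F)$, consisting of one implication $\max Y\to d$ for each $D$-cover $Y$ of each $d$. For reduced systems this is the basis of \cite{ANR13}. It is then contained in $\Sigma_{cd}(\F)$, and the two bases have the same binary implications. A removal may produce a system that is not reduced. We keep the same definition in that case, taking for $\max Y$ one element from each maximal class of the quasi-order on $Y$.

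\section{Refinements in a monotone family}\label{Refine}

We will apply the same arguments to the sets that imply a given element and to the sets that generate a given closed set. The following setting covers both.

Let $\langle P,\leq\rangle$ be a finite poset. A family $\U\subseteq 2^P$ is \emph{monotone} if $Y\in\U$ and $Y\ll Z\subseteq P$ imply $Z\in\U$. For a sequence of sets $\bA=(A_1,\dots,A_t)$, define $\leq_\bA$ on $P$ by \eqref{orderA}. For $c\in C\subseteq P$ put
\[
C[c,\bA]=(C\setminus c)\cup\{x\in P: x<_\bA c\}.
\]

\begin{definition}
A set $C\in\U$ is \emph{$\bA$-minimal} if $C[c,\bA]\notin\U$ for every $c\in C$. We say \emph{$A$-minimal} when $\bA=(A)$, and \emph{$\ll$-minimal} when $\bA$ is the empty sequence. Let $m_t(\U)$ be the largest number of $\bA$-minimal members, over all sequences $\bA$ of length $t$. Let $m_\infty(\U)$ be the number of inclusion-minimal members.
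\end{definition}

This adapts the usual test for minimal covers \cite{FJN95}, see also \cite[Lemma 6]{ANV24}. An $\bA$-minimal set is inclusion-minimal, and hence is an antichain of $\langle P,\leq\rangle$. Also, $m_0\leq m_1\leq\dots\leq m_\infty$, since appending $P$ to $\bA$ does not change $\leq_\bA$.

The $\bA$-minimal sets are exactly the sets of $\leq_\bA$-maximal elements of the inclusion-minimal $\leq_\bA$-down-sets in $\U$. Indeed, if $C$ is the set of such maximal elements of a $\leq_\bA$-down-set $W$, then the maximal proper $\leq_\bA$-down-subsets of $W$ are the sets $W\setminus c$ with $c\in C$, and $C[c,\bA]\subseteq W\setminus c\ll C[c,\bA]$. In particular, the $\leq_\bA$-down-set generated by any member of $\U$ contains an $\bA$-minimal member.

We will use two immediate properties of an antichain $C$:
\begin{equation}\label{anti}
G\ll C \ \Rightarrow\ C\cap G_\downarrow\subseteq G,
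\qquad\qquad
C\subseteq Z\ll C\ \Rightarrow\ C=\max Z.
\end{equation}

For a reduced system $\F$, an element $d\in X$ and a closed set $F$, put $P_d=\{x\in X: d\not\leq x\}$ and
\[
\U_d=\{Y\subseteq P_d: d\in\varphi(Y)\},\qquad \K_F=\{Y\subseteq F:\varphi(Y)=F\}.
\]
These are monotone families on the down-sets $P_d$ and $F$. The inclusion-minimal members of $\U_d$ are the premises of the non-binary implications of $\Sigma_{cd}(\F)$ with consequent $d$.

\begin{lemma}\label{dict}
Let $\F$ be reduced, let $A\subseteq X$, and let $C$ be $A$-minimal in $\U_d$. If $d\in A$ or $C\not\subseteq A$, then $C\to d$ is in $\Sigma^{nb}_D(\F(A))$. When $d\in A$, every implication of $\Sigma^{nb}_D(\F(A))$ with consequent $d$ arises in this way.
\end{lemma}

\begin{proof}
The $\leq_A$-down-set $W$ generated by $C$ lies in $P_d$, and $d\in\varphi_A(W)$ by \eqref{phiA}. No smaller $\leq_A$-down-set has $d$ even in its $\varphi$-closure. So $W$ is a $D$-cover of $d$ in $\F(A)$.

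If $d\in A$, then $d\in\varphi_A(Y)$ iff $d\in\varphi(Y)$. In particular, a $\leq_A$-down-set omits $d$ iff it lies in $P_d$. Thus the $D$-covers of $d$ in $\F(A)$ are exactly the minimal $\leq_A$-down-sets in $\U_d$.
\end{proof}

The next lemma is our main tool. We split a premise into two parts, refine one part while the other is held fixed, and only then refine the second part. The result records how the premise was split.

\begin{lemma}\label{split}
Let $C$ be an inclusion-minimal member of a monotone family $\U$, let $G\in\U$ satisfy $G\ll C$, and let $S\subseteq C$. There is a set $L\subseteq G_\downarrow$ with the following properties.
\begin{itemize}
\item[(1)] $L\cap S_\downarrow=\emptyset$.
\item[(2)] For each $c\in C\setminus S$ there is $g\in L$ such that $g\leq c$ and $g\notin (C\setminus c)_\downarrow$.
\item[(3)] For each $A\supseteq S$ there is $H\subseteq A\cap S_\downarrow$ such that $L\cup H$ is $A$-minimal in $\U$.
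\end{itemize}
\end{lemma}

\begin{proof}
For any $Y\subseteq P$, the family $\U/Y=\{Z\subseteq P: Y\cup Z\in\U\}$ is monotone. Since $G\in\U/S$, we can choose a $\ll$-minimal member $L$ of $\U/S$ inside $G_\downarrow$.

(1) An element of $L\cap S_\downarrow$ could be deleted from $L$ without leaving $\U/S$.

(2) We have $S\cup L\in\U$ and $C\setminus c\notin\U$. So some $g\in S\cup L$ is outside $(C\setminus c)_\downarrow$. Since $S\subseteq C\setminus c$, this $g$ is in $L$. Since $L\ll C$, we get $g\leq c$.

(3) The set $S$ belongs to $\U/L$, and the $\leq_A$-down-set it generates is $A\cap S_\downarrow$. Choose an $A$-minimal member $H$ of $\U/L$ in this down-set. Then $L\cup H\in\U$, and $L\cap H=\emptyset$ by (1). For $c\in H$ we have $(L\cup H)[c,A]=L\cup H[c,A]\notin\U$. For $c\in L$ we have
\[
(L\cup H)[c,A]\ll S\cup(L\setminus c)\cup\{x: x<c\},
\]
and the right side is not in $\U$, by the choice of $L$.
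\end{proof}

\section{The $D$-basis after the worst addition}\label{Worst}

A sequence of $t$ sets can divide $P$ into $2^t$ classes. Nevertheless, its effect is bounded by a power of $m_1$ that is only linear in $t$.

\begin{theorem}\label{power}
Let $\U$ be a monotone family on a finite poset $P$.
\begin{itemize}
\item[(1)] $m_t(\U)\leq m_0(\U)\, m_1(\U)^t$ for every $t\geq 1$.
\item[(2)] If $h\geq 2$ and every chain of $P$ has at most $h$ elements, then $m_\infty(\U)\leq m_1(\U)^{\lceil\log_2 h\rceil}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\bA=(A_1,\dots,A_t)$. We describe an encoding of an $\bA$-minimal set $C$ that serves for both statements.

Choose a $\ll$-minimal set $G_0\ll C$ and put $K=(G_0)_\downarrow$. We start with a set $Q_0$, which will be $P\setminus K$ for (1) and $P$ for (2). Put $E=C\cap Q_0$.

For $i=1,\dots,t$, suppose that $Q_{i-1}\supseteq E$ has been defined, and let $B_i=Q_{i-1}\cap A_i$. Apply Lemma \ref{split} with $G=G_0$, $S=E\cap A_i$ and $A=B_i$. We obtain a $B_i$-minimal set
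\[
G_i=L_i\cup H_i\ll C,\qquad\text{where } L_i\subseteq K \text{ and } H_i\subseteq B_i.
\]
Define
\[
Q_i=\{x\in Q_{i-1}: x\in A_i \text{ or } x\geq g \text{ for some } g\in L_i\}.
\]
Lemma \ref{split}(2) gives $E\subseteq Q_i$, so the process can continue. By Lemma \ref{split}(1), no element of $L_i$ is below an element of $E\cap A_i$. Therefore
\begin{equation}\label{inv}
x\in Q_i,\quad c\in E\cap A_i,\quad x\leq c\qquad\text{imply}\qquad x\in A_i.
\end{equation}

We claim the following.
\begin{itemize}
\item[(a)] If $c\in C$ lies in none of $A_1,\dots,A_t$, then $c\in G_i$ for every $i$.
\item[(b)] If $c\in E$ and $i$ is the last index with $c\in A_i$, then $c\in G_i$.
\end{itemize}
In both cases $G_i\in\U$ and $C[c,\bA]\notin\U$, so some $x\in G_i$ is outside $C[c,\bA]_\downarrow$. Since $G_i\ll C$, we have $x\leq c$, while $x<_\bA c$ fails. Hence it is enough to show $x\leq_\bA c$, for then $x=c$. In case (a) this is immediate from \eqref{orderA}. In case (b), Lemma \ref{split}(1) shows that $x\notin L_i$, so $x\in Q_{i-1}\cap A_i$. For $j<i$ we have $x\in Q_j$, and by \eqref{inv}, $x\in A_j$ whenever $c\in A_j$. Thus $x\leq_\bA c$, and the claim is proved.

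(1) Take $Q_0=P\setminus K$. By \eqref{anti}, $C\setminus E=C\cap K\subseteq G_0$. Together with (a), (b) and \eqref{anti}, this gives
\[
C=\max(G_0\cup G_1\cup\dots\cup G_t).
\]
The set $G_0$ determines $K$ and $Q_0$. Since $H_i\subseteq Q_0$, we have $L_i=G_i\cap K$. By induction, $G_0,\dots,G_{i-1}$ determine $Q_{i-1}$ and $B_i$, without reference to $C$. So there are at most $m_0(\U)$ choices for $G_0$, and then at most $m_1(\U)$ choices for each subsequent $G_i$.

(2) Let $\lambda(x)\in\{0,\dots,h-1\}$ be the largest number of elements in a chain strictly below $x$. Write $\lambda(x)$ with $t=\lceil\log_2 h\rceil\geq 1$ binary digits, the most significant first. Let $A_i$ consist of the elements whose $i$-th digit is $1$. If $x<y$, then some digit is $1$ for $y$ and $0$ for $x$. So $\leq_\bA$ is the equality relation, and every inclusion-minimal $C$ is $\bA$-minimal.

Take $Q_0=P$. Then $E=C$, and (a), (b) give $C=\max(G_1\cup\dots\cup G_t)$. It remains to recover $L_i$ without knowing $G_0$. Suppose $g\in L_i\cap B_i$, and choose $c\in C$ with $g\leq c$. By Lemma \ref{split}(1), $c\notin A_i$, whereas $g\in A_i$. By \eqref{inv}, each of the first $i-1$ digits of $\lambda(g)$ is at least the corresponding digit of $\lambda(c)$. Hence $\lambda(g)>\lambda(c)$, a contradiction. So $L_i=G_i\setminus B_i$. By induction, $G_1,\dots,G_{i-1}$ determine $B_i$, and there are at most $m_1(\U)^t$ sequences $(G_1,\dots,G_t)$.
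\end{proof}

We can now answer the first question of the introduction.

\begin{theorem}\label{main}
Let $\F$ be a reduced closure system of height $h\geq 2$, and let $N=\max_{A\subseteq X}|\Sigma_D(\F(A))|$. Then
\[
|\Sigma_{cd}(\F)|\leq n\,N^{\lceil\log_2 h\rceil}.
\]
\end{theorem}

\begin{proof}
Put $\ell=\lceil\log_2 h\rceil$. Fix $d$, and let $b$ be the number of binary implications with consequent $d$. Choose $A\subseteq P_d$ for which $\U_d$ has $m_1(\U_d)$ members that are $A$-minimal. The $b$ binary implications still hold in $\F(A\cup d)$, so Lemma \ref{dict} gives $b+m_1(\U_d)\leq N$. By Theorem \ref{power}(2), the number of implications of $\Sigma_{cd}(\F)$ with consequent $d$ is
\[
b+m_\infty(\U_d)\leq b+m_1(\U_d)^\ell\leq N^\ell.\qedhere
\]
\end{proof}

For $h=1$ the two bases coincide. In the opposite direction, the body-building formula gives $N\leq n|\Sigma_{cd}(\F)|$, see Proposition \ref{bounds}(1) below. Thus the size of the canonical direct basis and the worst size of the $D$-basis after one addition are within quasi-polynomial bounds of each other.

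\begin{example}\label{chains}
Let $k,h\geq 2$. Let $X$ consist of $k$ disjoint chains with $h$ elements each, and of one more element $d$. Each element of a chain implies the lower elements of that chain, and the $k$ bottom elements together imply $d$. For $h=2$ this is \cite[Example 5]{ANV24}.

Here $\U_d$ consists of the sets that meet every chain. Its $\bA$-minimal members are obtained by picking one $\leq_\bA$-minimal element from each chain. Two elements of a chain that lie in the same sets $A_i$ are $\leq_\bA$-comparable, so a chain has at most $\min(h,2^t)$ such minimal elements. This number is attained when the sets $A_i$ are given by the last $t$ binary digits of $\lambda$. Hence
\[
m_t(\U_d)=\min(h,2^t)^k,\qquad m_\infty(\U_d)=h^k.
\]
Equality holds in Theorem \ref{power}(1) when $2^t\leq h$, and in Theorem \ref{power}(2) when $h$ is a power of two. We return to the sizes of the full bases in Example \ref{chains2}.
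\end{example}

\section{The $D$-basis after a random addition}\label{Random}

Theorem \ref{main} leaves the possibility that the harmful sets $A$ are rare, or hard to describe. When the gap between the two bases is large, neither is the case.

\begin{theorem}\label{random}
Let $\F$ be reduced, and let $s\geq 1$ be an integer such that
\[
|\Sigma_{cd}(\F)|>|\Sigma_D(\F)|\cdot\sum_{j=0}^{s-1}\binom{n}{j}.
\]
\begin{itemize}
\item[(1)] There is an implication $G\to d$ in $\Sigma_D(\F)$ such that the set $A=X\setminus G_\downarrow$ satisfies $|\Sigma_D(\F(A))|\geq 2^s$.
\item[(2)] A uniformly random set $A\subseteq X$ satisfies $|\Sigma_D(\F(A))|\geq 2^{s/16-1}$ with probability at least $1-2e^{-s/64}$.
\end{itemize}
\end{theorem}

\begin{proof}
For each non-binary $C\to d$ in $\Sigma_{cd}(\F)$, choose a $\ll$-minimal $G\ll C$ in $\U_d$, and put $K=G_\downarrow$ and $E=C\setminus K$. Then $G\to d$ is in $\Sigma_D(\F)$, and $C=\max(G\cup E)$ by \eqref{anti}. So $C\to d$ is determined by $G\to d$ and $E$. The two bases have the same binary part, and the hypothesis therefore forces $|E|\geq s$ for some $C\to d$. Fix this implication. Both conclusions become stronger as $s$ grows, so we may take $s=|E|$.

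For each $S\subseteq E$, fix a set $L_S\subseteq K$ given by Lemma \ref{split}. For $c\in E\setminus S$, fix an element $g(c,S)\in L_S$ as in part (2) of that lemma. For a given $S$ these elements are distinct. For $A\supseteq S$, let $G(S,A)=L_S\cup H$ be an $A$-minimal set given by part (3). Note that
\begin{equation}\label{outside}
G(S,A)\setminus A= L_S\setminus A.
\end{equation}

(1) Let $A=X\setminus K$. Then $d\in A$, and by Lemma \ref{dict} each $G(S,A)\to d$ is in $\Sigma_D(\F(A))$. By \eqref{outside}, its premise determines $L_S$. In turn, $S$ consists of the elements of $E$ that are above no element of $L_S$. So we have $2^s$ distinct implications.

(2) For $S\subseteq E\cap A$, let $z(S,A)$ be the number of $c\in(E\cap A)\setminus S$ with $g(c,S)\notin A$. Choose $A$ uniformly, and then choose $S\subseteq E\cap A$ uniformly. The elements of $E$ fall into $(E\cap A)\setminus S$ independently, each with probability $1/4$. Given $E\cap A$ and $S$, the elements $g(c,S)$ are distinct and lie outside $E$, so they miss $A$ independently, each with probability $1/2$. Thus $z(S,A)$ is binomial with parameters $s$ and $1/8$.

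By the Chernoff bound, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Hence $z(S,A)\leq s/16$ with probability at most $e^{-s/64}$. By Markov's inequality, with probability at least $1-2e^{-s/64}$ the set $A$ is such that $z(S,A)>s/16$ for at least half of the subsets $S$ of $E\cap A$.

Fix such an $A$ and let $p=|E\cap A|$. Take $S$ with $z(S,A)>s/16$ and put $G'=G(S,A)$. Then $G'\not\subseteq A$, so $G'\to d$ is in $\Sigma_D(\F(A))$ by Lemma \ref{dict}. The set
\[
T=\{c\in E\cap A: c\geq g \text{ for some } g\in G'\setminus A\}
\]
has more than $s/16$ elements. By \eqref{outside} and Lemma \ref{split}(1), every $S'\subseteq E\cap A$ with $G(S',A)=G'$ is disjoint from $T$. So $G'$ arises from at most $2^{p-s/16}$ subsets. There are at least $2^{p-1}$ choices of $S$, and they give at least $2^{s/16-1}$ distinct implications.
\end{proof}

If $|\Sigma_{cd}(\F)|> 2^{\varepsilon n}|\Sigma_D(\F)|$ for a fixed $\varepsilon>0$, one can take $s$ proportional to $n$. Then all but an exponentially small fraction of the additions produce a $D$-basis of size $2^{\Omega(n)}$.

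\section{Sequences of additions and removals}\label{Seq}

In this section $\F$ is reduced, and $\G$ is obtained from $\F$ by $t$ additions and $r$ removals, performed in any order. Let $\bA=(A_1,\dots,A_t)$ list the added sets, and put $\HH=\F(\bA)$. Then
\begin{equation}\label{normal}
\G\subseteq\HH\qquad\text{and}\qquad|\HH\setminus\G|\leq r2^t.
\end{equation}
This follows by induction on the number of updates. A removal puts one more set into $\HH\setminus\G$. After an addition of $A$, each member of $\HH(A)\setminus\G(A)$ has the form $R$ or $R\cap A$ with $R\in\HH\setminus\G$.

A \emph{key} of $R\in\HH$ is an inclusion-minimal set whose closure in $\HH$ is $R$. A \emph{$D$-key} of $R$ is an inclusion-minimal $\leq_\bA$-down-set with this closure, compare the $D$-minimal keys of \cite{ANV24}. Denote their numbers by $\kappa(R)$ and $\kappa_D(R)$. The next lemma extends the description of a single removal in \cite[section 6]{AN18}.

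\begin{lemma}\label{removal}
With both sums taken over $R\in\HH\setminus\G$,
\begin{align*}
|\Sigma_{cd}(\G)|&\leq|\Sigma_{cd}(\HH)|+n\sum\kappa(R),\\
|\Sigma_{D}(\G)|&\leq n^2+|\Sigma^{nb}_{D}(\HH)|+n\sum\kappa_D(R).
\end{align*}
\end{lemma}

\begin{proof}
Let $\gamma$ be the closure operator of $\G$. Then $\varphi_\bA(Z)\subseteq\gamma(Z)=\gamma(\varphi_\bA(Z))$ for all $Z$. Suppose that $Z$ is minimal with $d\in\gamma(Z)\setminus Z$, either among all sets or among the $\leq_\bA$-down-sets. Then $Z$ is a key, respectively a $D$-key, of $R=\varphi_\bA(Z)$. If $R\in\G$, then $d\in\gamma(Z)=R$, and $Z$ is also minimal with $d\in\varphi_\bA(Z)\setminus Z$. This proves the first inequality.

A $D$-cover $Y$ of $d$ in $\G$ is a $\leq_\bA$-down-set, so it contains a down-set $Z$ as above. By minimality, $Y$ is the down-set generated by $Z$ in the quasi-order of $\G$. Thus $Z$ determines $Y$. The binary part has at most $n^2$ implications, and the second inequality follows.
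\end{proof}

For $j\in\{0,1,\dots,\infty\}$ put
\[
u_j=\max_{d\in X}m_j(\U_d),\qquad v_j=\max_{F\in\F}m_j(\K_F).
\]
These numbers depend only on $\F$.

\begin{proposition}\label{bounds}
For $R\in\HH$ and $F=\varphi(R)$, we have $\kappa(R)\leq n^tm_\infty(\K_F)$ and $\kappa_D(R)\leq n^tm_t(\K_F)$. Moreover,
\begin{itemize}
\item[(1)] $|\Sigma_{cd}(\G)|\leq n^t|\Sigma_{cd}(\F)|+r2^tn^{t+1}v_\infty$;
\item[(2)] $|\Sigma_{D}(\G)|\leq n^2+n^{t+1}(n+u_t+r2^tv_t)$.
\end{itemize}
\end{proposition}

\begin{proof}
We use the following iterated form of body-building. Take a partial order on a subset of $X$, and a family $\mathcal V$ of its subsets that is closed under supersets. Form $\mathcal V'\subseteq\mathcal V$ by requiring $Y\not\subseteq A_i$ for certain indices $i$. A minimal down-set $Y$ in $\mathcal V'$ contains a minimal down-set of $\mathcal V$, and an element outside $A_i$ for each of these indices. By minimality, they generate $Y$ as a down-set. So passing from $\mathcal V$ to $\mathcal V'$ multiplies the number of minimal down-sets by at most $n^t$. We apply this to the order $\leq_\bA$ and to the equality relation.

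By \eqref{phiA}, a set $Z\subseteq R$ satisfies $\varphi_\bA(Z)=R$ iff $Z\in\K_F$ and $Z\not\subseteq A_i$ whenever $R\not\subseteq A_i$. This gives the bounds for $\kappa(R)$ and $\kappa_D(R)$.

Similarly, $d\in\varphi_\bA(Y)$ iff $d\in\varphi(Y)$ and $Y\not\subseteq A_i$ whenever $d\notin A_i$. Using the equality relation on $X\setminus d$, we get $|\Sigma_{cd}(\HH)|\leq n^t|\Sigma_{cd}(\F)|$. A minimal $\leq_\bA$-down-set $Y$ with $d\in\varphi(Y)$ either lies in $P_d$ or is generated by a single element $y\geq d$. There are at most $u_t+n$ such sets, so $|\Sigma_D^{nb}(\HH)|\leq n^{t+1}(n+u_t)$. Now apply Lemma \ref{removal} and \eqref{normal}.
\end{proof}

A closed set $F$ with many minimal generating sets may lie deep in the lattice $\F$, where no short sequence of removals can reach it. It can still be made visible in the basis, by adding a set and immediately removing it.

\begin{lemma}\label{expose}
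Let $N\geq 1$.
\begin{itemize}
\item[(1)] If $\Sigma_{cd}$ has size at most $N$ after any two or fewer updates of $\F$, then $v_\infty\leq nN$.
\item[(2)] If $\Sigma_{D}$ has size at most $N$ after any three or fewer updates of $\F$, then $v_1\leq nN$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F\in\F$. We may assume $\K_F\neq\{F\}$. Then each inclusion-minimal member of $\K_F$ lies in some $B=F\setminus d$, where $d\in F$ and $\varphi(B)=F$. Fix such an element $d$. It suffices to show that at most $N$ of the members being counted lie in $B$.

Every member of $\F(B)$ that properly contains $B$ belongs to $\F$, and so contains $F$. Thus $B$ is meet-irreducible in $\F(B)$, and $\F'=\F(B)\setminus\{B\}$ is obtained by two updates. Since $B\notin\F$, we have $\F\subseteq\F'$. Hence $\F'$ is reduced and its order is contained in $\leq$. We mark the objects attached to $\F'$ with a prime. The closure of $Y\subseteq B$ in $\F(B)$ is $\varphi(Y)\cap B$, and this equals the removed set exactly when $\varphi(Y)=F$. Therefore
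\begin{equation}\label{key}
\text{for } Y\subseteq B:\qquad d\in\varphi'(Y)\quad\text{iff}\quad Y\in\K_F.
\end{equation}

(1) By \eqref{key}, each inclusion-minimal member $C\subseteq B$ of $\K_F$ gives an implication $C\to d$ of $\Sigma_{cd}(\F')$.

(2) Fix $A\subseteq F$ and let $C\subseteq B$ be $A$-minimal in $\K_F$. We show that $C\to d$ is in $\Sigma_D(\F'(A\cup d))$. The set $C$ is nonempty, and if it is a singleton, the implication is in the binary part. Otherwise no single element of $C$ generates $F$, so $C\subseteq P'_d$ and $C\in\U'_d$ by \eqref{key}. For $c\in C$, the set $C[c,A\cup d]$ formed in $P'_d$ omits $d$, and it is contained in the set $C[c,A]$ formed in $\langle F,\leq\rangle$. So it is a subset of $B$ outside $\K_F$, and by \eqref{key} it is not in $\U'_d$. Thus $C$ is $(A\cup d)$-minimal in $\U'_d$, and Lemma \ref{dict} applies.
\end{proof}

\begin{theorem}\label{many}
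Let $\G$ be obtained from a reduced closure system $\F$ by $t$ additions and $r$ removals, and let $N\geq 1$.
\begin{itemize}
\item[(1)] If $\Sigma_{can}$ has size at most $N$ after any single addition to $\F$, then
\[|\Sigma_{can}(\G)|\leq (n+1)^tN+r2^t.\]
\item[(2)] If $\Sigma_{cd}$ has size at most $N$ after any two or fewer updates of $\F$, then
\[|\Sigma_{cd}(\G)|\leq (r+1)(2n)^{t+2}N.\]
\item[(3)] If $\Sigma_{D}$ has size at most $N$ after any three or fewer updates of $\F$, then
\[|\Sigma_{D}(\G)|\leq (r+2)(2n^2N)^{t+1}.\]
\item[(4)] If $r=0$ and $\Sigma_{D}$ has size at most $N$ after any single addition to $\F$, then
\[|\Sigma_{D}(\G)|\leq 3n^{t+2}N^{t+1}.\]
\end{itemize}
\end{theorem}

\begin{proof}
(1) For $I\subseteq\{1,\dots,t\}$ let $A_I=\bigcap_{i\in I}A_i$, with $A_\emptyset=X$. Take each implication $C\to C'$ of $\Sigma_{can}(\F(A_I))$ with $C\subseteq A_I$, and note that $C'\subseteq A_I$. For each choice of elements $w_j\in X\setminus A_j$, $j\notin I$, form
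\[
C\cup\{w_j: j\notin I\}\to C'.
\]
In total we obtain at most $\sum_I n^{t-|I|}N=(n+1)^tN$ implications. They hold on $\F$ and on every $A_i$, and hence on $\HH$.

Conversely, suppose they all hold on $Y$, and put $I=\{i: Y\subseteq A_i\}$. Then $Y\subseteq A_I$, and the elements $w_j$ can be chosen in $Y$. So all of $\Sigma_{can}(\F(A_I))$ holds on $Y$, and $Y\in\F(A_I)\subseteq\HH$. We have constructed a basis of $\HH$. To get a basis of $\G$, add the implication from each $R\in\HH\setminus\G$ to its closure in $\G$, and use \eqref{normal}.

(2) Substitute $|\Sigma_{cd}(\F)|\leq N$ and the bound of Lemma \ref{expose}(1) into Proposition \ref{bounds}(1).

(3) and (4). Lemma \ref{dict} gives $u_1\leq N$, so $u_t\leq N^{t+1}$ by Theorem \ref{power}(1) and $m_0\leq m_1$. With Proposition \ref{bounds}(2) this proves (4). Under the hypothesis of (3), Lemma \ref{expose}(2) and Theorem \ref{power}(1) also give $v_t\leq(nN)^{t+1}$. Then Proposition \ref{bounds}(2) yields $|\Sigma_D(\G)|\leq(3+r2^t)(n^2N)^{t+1}$, which implies (3).
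\end{proof}

The first two bounds are linear in $N$. For the $D$-basis, a power of $N$ is unavoidable.

\begin{example}\label{chains2}
Return to Example \ref{chains}, where $n=kh+1$. The families $\U_x$ with $x\neq d$ are empty, so $u_t=\min(h,2^t)^k$. Each closed set $F$ has a unique minimal generating set. It consists of the top element of $F$ in each chain that $F$ meets, together with $d$ if $d\in F$ and $F$ misses some chain. So $v_t=1$, and Proposition \ref{bounds}(2) becomes
\[
|\Sigma_D(\G)|\leq n^2+n^{t+1}(n+2^{kt}+r2^t).
\]

First fix $h$ and let $k\to\infty$. After one addition the $D$-basis has size at most $2^{k+o(k)}$, while $|\Sigma_{cd}(\F)|\geq h^k$. So the exponent in Theorem \ref{main} cannot be less than $\log_2 h$, even if the factor $n$ is replaced by any polynomial.

After three updates the $D$-basis has size at most $2^{3k+o(k)}$. For $h=2^t$, take the $t$ sets of Example \ref{chains} and adjoin $d$ to each. Adding them destroys all binary implications and preserves the implications with consequent $d$, so the $D$-basis has size at least $2^{kt}$. Thus the exponent of $N$ in Theorem \ref{many} cannot be less than $t/3$ in (3), or less than $t$ in (4).

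Now take $h=2^k$ instead. The $D$-basis stays polynomial in $n$ under any fixed number of updates, while
\[
|\Sigma_{cd}(\F)|\geq 2^{k^2}=n^{(1-o(1))\log_2 n}.
\]
So a superpolynomial advantage of the $D$-basis can survive updates, and the bound $n^{O(\log n)}$ from Theorem \ref{main} has the right order.
\end{example}

\section{The number of updates that determines stability}

\begin{definition}
Fix one of the three types of bases. A class of reduced closure systems is \emph{$j$-stable} for this type if there is a polynomial $p$ such that, for each member on $n$ elements, the basis has size at most $p(n)$ after any $j$ or fewer updates. The class is \emph{stable} if it is $j$-stable for every $j$.
\end{definition}

\begin{theorem}\label{123}
The least $j$ for which every $j$-stable class of reduced closure systems is stable equals $1$ for the canonical basis, $2$ for the canonical direct basis, and $3$ for the $D$-basis.
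\end{theorem}

\begin{proof}
These values suffice by Theorem \ref{many}. The two examples below show that smaller values do not.
\end{proof}

The first example is of a known kind \cite{FJT83,ASST}, and we include it for completeness.

\begin{example}
Let $k\geq 2$, and let $\F$ be defined by the $2k+1$ implications $a_i\to b_i$, $a'_i\to b_i$ for $i\leq k$, and $b_1\dots b_k\to d$. Add $A=\{a_1,a'_1,\dots,a_k,a'_k,d\}$. A set $T$ consisting of one element from each pair $\{a_i,a'_i\}$ is not closed in $\F(A)$, but all of its proper subsets are. So each of these $2^k$ sets is a premise in every basis of $\F(A)$. These systems form a class that is $0$-stable, but not $1$-stable, for the canonical basis.
\end{example}

In the second example, a closed set with many keys is placed where a single removal cannot reach it.

\begin{example}
Let $k\geq 2$ and $V=\{w,a_1,b_1,\dots,a_k,b_k\}$. Let $\mathcal E$ be the closure system on $V$ defined by $a_i\to b_i$ and $wb_i\to a_i$ for $i\leq k$. The closure of $Y\subseteq V$ is $Y_\downarrow$ if $w\notin Y$. Otherwise it consists of $w$ and all pairs $\{a_i,b_i\}$ that $Y$ meets. Every member of $\mathcal E$ is an intersection of some of the $2k+2$ closed sets
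\[
V,\qquad V\setminus w,\qquad V\setminus\{w,a_i\},\qquad V\setminus\{a_i,b_i\}.
\]
For each set $M$ in this list introduce two new elements $z_M$ and $z'_M$. Together with $V$ they form a set $X$ of size $n=6k+5$. Let $\F$ consist of $X$, the members of $\mathcal E$, and the sets $M\cup z_M$ and $M\cup z'_M$. This is a reduced closure system, and its only meet-irreducible members are the sets $\varphi(z)$, $z\in X\setminus V$.

\smallskip
(I) \emph{The canonical direct basis is polynomial after one update.}
Suppose $Y$ contains some $z\in X\setminus V$. Then either $\varphi(Y)=\varphi(z)$, or $\varphi(\{z,y\})=X$ for some $y\in Y$. Hence $m_\infty(\K_F)\leq n^2$ for every closed $F\not\subseteq V$. Together with the description of $\mathcal E$, this also shows that all premises of $\Sigma_{cd}(\F)$ have at most two elements, so $|\Sigma_{cd}(\F)|\leq n^3$. After an addition the size is at most $n^4$, by Proposition \ref{bounds}(1). After a removal it is at most $2n^3$, by Lemma \ref{removal}.

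\smallskip
(II) \emph{The $D$-basis is polynomial after two updates.}
Use the notation of section \ref{Seq}, with $t+r\leq 2$. We have $|\Sigma_D(\HH)|\leq|\Sigma_{cd}(\HH)|\leq n^5$, which settles the case $r=0$. Otherwise $t\leq 1$ and $|\HH\setminus\G|\leq 2$. By Lemma \ref{removal}, it is enough to bound $\kappa_D(R)$ for $R\in\HH\setminus\G$. If $R\not\subseteq V$, then $\kappa_D(R)\leq n^3$ by (I) and Proposition \ref{bounds}.

Let $R\subseteq V$. We claim that if a set $A$ was added, then $R\subseteq A$. If the addition came first, then $R$ is meet-irreducible in $\F(A)$. That system is generated under intersections by $A$ and the sets $\varphi(z)$, $z\in X\setminus V$, so $R=A$. If the removal came first, then the removed set was some such $\varphi(z)$, and $R=\varphi(z)\cap A$.

Whether or not a set was added, it follows from \eqref{phiA} that the closure in $\HH$ of any $Z\subseteq R$ is $\varphi(Z)\cap R$. In particular, $\HH$ and $\F$ induce the same order on $R$. If $w\notin R$, the only down-set generating $R$ is $R$ itself. If $w\in R$, then $Z$ generates $R$ iff it contains $w$ and meets every nonempty set $R\cap\{a_i,b_i\}$. The only $D$-key then consists of $w$ and the least elements of these sets. In both cases $\kappa_D(R)=1$.

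\smallskip
(III) \emph{One more update can make each basis exponential.}
The family $\K_V$ has $2^k$ inclusion-minimal members, each consisting of $w$ and one element from every pair. For $A=\{a_1,\dots,a_k\}$, the order $\leq_A$ on $V$ is the equality relation, so they are all $A$-minimal. Thus $v_\infty\geq v_1\geq 2^k$. By Lemma \ref{expose}, some sequence of at most two updates produces a canonical direct basis of size at least $2^k/n$, and some sequence of at most three updates produces a $D$-basis of size at least $2^k/n$.
\end{example}

\end{document}
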